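# Correctness of Score-Based Local Structure Discovery in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based local learning finds the Markov blanket of a target node by computing optimal Bayesian networks on subsets of the variables. Niinimäki and Parviainen (2012) introduced such an algorithm, SLL, and made three conjectures on its correctness in the limit of large sample size. In this paper, we disprove all three, using networks with at most two parents per node. For every scoring criterion that the conjectures allow, SLL can fail on six nodes. With BDeu or BIC, it fails on a network of 14 nodes in whatever order the nodes are processed. We then present an algorithm that has the conjectured guarantee under the original assumptions. If the blanket contains $b\ge 1$ of the $n$ nodes, the algorithm solves $O(n^b)$ subproblems of at most $b+2$ nodes each. More generally, for fixed $b$ and subproblems of at most $k\ge b+2$ nodes, $\Theta((n/k)^b)$ subproblems are necessary and sufficient. Smaller subproblems do not suffice.

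## 1 INTRODUCTION

A Bayesian network describes the conditional independencies of a joint distribution by a directed acyclic graph (DAG). In score-based structure learning, one looks for the DAG that maximizes a measure of fit to the data. This can be done exactly by dynamic programming (Silander and Myllymäki, 2006), but the time is exponential in the number of variables.

Often only the surroundings of one *target* variable are needed, namely its parents, children and spouses. Together they form its Markov blanket. Constraint-based methods find the blanket by independence tests (Margaritis and Thrun, 1999; Aliferis et al., 2010). Their behavior in the limit is well understood, although some early methods had to be corrected (Peña et al., 2007).

Niinimäki and Parviainen (2012) proposed a score-based counterpart, SLL, which repeatedly computes an optimal network on the target and a set of candidates. They proved that it never loses a parent or a child, and conjectured that in the limit it returns exactly the Markov blanket. Gao and Ji (2017) gave a more efficient method, S²TMB, and proved it correct under one conjecture. Gao et al. (2017) analyze a local step of the same kind within a global learning algorithm. The difficulty in such analyses is that a marginal distribution need not be faithful to any DAG, so an optimal network on a subset may have spurious arcs.

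In this paper we settle the conjectures on SLL in the negative. No choice of scoring criterion repairs the algorithm (Theorem 10), and with the standard criteria no choice of processing order does (Theorem 11). The algorithm can also report a false neighbor and omit a member of the blanket (Theorem 12). It is correct on polytrees (Theorem 9).

We then show that the conjectured guarantee can be attained, with no further assumption, by an algorithm whose subproblems have at most two nodes more than the blanket (Theorem 14). In contrast, SLL may solve a subproblem on all nodes even if the blanket is a single node. Finally, we determine the number of subproblems needed for every limit on their size, up to a factor that depends only on the size of the blanket (Theorem 15).

## 2 PRELIMINARIES

### 2.1 BAYESIAN NETWORKS

Let $N$ be a set of $n\ge2$ nodes. For a DAG $A$, we write $A_v$ for the parents of $v$ and $A[X]$ for the subgraph induced by $X$. The *neighbors* $H^A(v)$ are the parents and children of $v$. The *spouses* $S^A(v)$ are the non-neighbors that share a child with $v$. The *Markov blanket* is $M^A(v)=H^A(v)\cup S^A(v)$. Two spouses $t,v$ and a common child $u$ form a *v-structure* $(t,u,v)$. The *moral graph* of $A$ is the undirected graph that joins each node to the members of its blanket.

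A DAG *contains* a distribution $p$ if each of its d-separations is a conditional independence in $p$. It is a *perfect map* of $p$ if the converse also holds. The marginal of $p$ on $Z$ is $p[Z]$. Two DAGs are *Markov equivalent* if they have the same d-separations. This holds exactly when they have the same adjacencies and v-structures (Verma and Pearl, 1990). In particular, equivalent DAGs have the same neighbor and spouse sets.

We use three known facts.

**(F1)** Let $I,J,W$ be disjoint, and let $X$ consist of their members and all ancestors of these. Then $W$ d-separates $I$ from $J$ in $A$ if and only if it separates them in the moral graph of $A[X]$ (Lauritzen et al., 1990).

**(F2)** Suppose that, in some topological order of $A$, every node is independent of its other predecessors given its parents. Then every d-separation of $A$ is an independence. Here independence may mean either conditional independence in a distribution or d-separation in another DAG (Verma and Pearl, 1988).

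**(F3)** If every d-separation of $A$ holds in $B$, then a sequence of DAGs leads from $B$ to $A$ in which each step either adds one arc or reverses one arc without changing the equivalence class (Chickering, 2002, Theorem 4).

### 2.2 SCORING CRITERIA

A scoring criterion is *score equivalent* if equivalent DAGs get equal scores. It is *locally consistent* if, in the limit, adding an arc $u\to v$ to a DAG $A$ raises the score when $u\not\perp\!\!\!\perp v\mid A_v$ and lowers it otherwise. It is *consistent* if, in the limit, it prefers DAGs that contain the distribution to those that do not, and among the former prefers those with fewer parameters.

The procedure OPTIMALNETWORK$(Z)$ returns a highest scoring DAG on $Z\subseteq N$ for the data on $Z$, with ties broken in any fixed way. A *call* is one execution of this procedure. The first two assumptions below are those of Niinimäki and Parviainen (2012), and they are in force throughout.

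**Assumption 1.** *The data are i.i.d. samples from a distribution $p$ on $N$ that has a perfect map $G$.*

**Assumption 2.** *The scoring criterion is locally consistent and score equivalent.*

In two of the counterexamples we specialize to the usual setting.

**Assumption 3.** *The criterion is also consistent. Either all variables have the same number $r\ge2$ of states and full probability tables are used, or the model is linear Gaussian.*

Under Assumption 3, a node with $j$ parents has $\kappa(j)=(r-1)r^j$ or $\kappa(j)=j+2$ parameters, respectively. In both cases $\kappa$ is strictly increasing and convex. BDeu and BIC are consistent, locally consistent and score equivalent (Chickering, 2002). Every DAG is a perfect map of some positive distribution of each of the two types (Meek, 1995; Spirtes et al., 2000).

For fixed $p$, these definitions prescribe finitely many score inequalities over all subsets $Z$. The probability that all of them hold tends to one. All our statements are made on this event, and this is what we mean by *in the limit*.

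### 2.3 THE SLL ALGORITHM

For a target $t$, SLL proceeds as follows. The orders in steps 1 and 3 are unspecified.

1. Start with $H(t)=\emptyset$. For each $v\in N\setminus\{t\}$, compute an optimal network $A$ on $\{t,v\}\cup H(t)$ and set $H(t)\leftarrow H^A(t)$.
2. Let $H^*(t)=\{v\in H(t): t\in H(v)\}$.
3. Start with $S(t)=\emptyset$. The candidates are the nodes outside $H^*(t)\cup\{t\}$ that belong to $H^*(u)$ for some $u\in H^*(t)$. For each candidate $v$, compute an optimal network $A$ on $\{t,v\}\cup H^*(t)\cup S(t)$ and set $S(t)\leftarrow S^A(t)$.
4. Let $S^*(t)=S(t)\cup\{v\notin H^*(t)\cup\{t\}: t\in S(v)\}$. Return $H^*(t)\cup S^*(t)$.

In the numbering of Niinimäki and Parviainen (2012), the conjectures say that the following hold in the limit.

- *Conjecture 5.* No member of the final set $H(t)$ is independent of $t$ given a subset of $H^G(t)$.
- *Conjecture 8.* $S^*(t)=S^G(t)$.
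- *Conjecture 9.* $H^*(t)\cup S^*(t)=M^G(t)$.

## 3 OPTIMAL NETWORKS ON SUBSETS

In this section, we describe what a single call can return. The main tool, Lemma 5, says that an optimal network is equivalent to one that respects the true ancestral relations. Claassen and Heskes (2012) state this for DAGs with the fewest parameters, in the proof sketch of their Lemma 5. We do not claim the idea as new, but we need it under Assumption 2 and therefore give a full proof.

For $X\subseteq N$, let $\mathrm{An}(X)$ consist of $X$ and its ancestors in $G$. Let $\Gamma(X)$ be the moral graph of $G[\mathrm{An}(X)]$. Two nodes $u,v\in X$ are *linked in $X$* if $\Gamma(X)$ has a path between them with no interior node in $X$. By (F1), this is equivalent to $u\not\perp\!\!\!\perp v\mid X\setminus\{u,v\}$.

An order $\sigma$ of $Z\subseteq N$ is *causal* if no node comes before one of its ancestors in $G$. Let $Z_v$ consist of $v$ and its predecessors in $\sigma$. We define a DAG $G^\sigma$ on $Z$ by taking as the parents of $v$ the nodes linked to $v$ in $Z_v$. For a causal order we have $\mathrm{An}(Z_v)\cap Z=Z_v$. Thus, for $u\in Z_v\setminus\{v\}$,

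$$u\in G^\sigma_v \iff \Gamma(Z_v)\text{ has a path from } v \text{ to } u \text{ with no interior node in } Z. \tag{1}$$

**Lemma 4.** *Let $\sigma$ be a causal order of $Z$.*

*(a) $G^\sigma$ contains $p[Z]$.*

*(b) For $v\in Z$ we have $G_v\cap Z\subseteq G^\sigma_v$. If $G_v\subseteq Z$, then $G^\sigma_v=G_v$.*

*(c) If $X$ is a prefix of $\sigma$, then nodes that are adjacent in the moral graph of $G^\sigma[X]$ are linked in $X$.*

*Proof.* (a) Consider a path in $\Gamma(Z_v)$ from $v$ to another node of $Z_v$. The first node of $Z_v$ after $v$ on this path belongs to $G^\sigma_v$. By (F1), $v$ is independent of its other predecessors given $G^\sigma_v$. Now apply (F2).

(b) Since $\sigma$ is causal, $v$ has no child in $\mathrm{An}(Z_v)$. Therefore,

$$\text{the nodes adjacent to } v \text{ in } \Gamma(Z_v)\text{ are exactly those of } G_v. \tag{2}$$

Both claims follow from (1) and (2).

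(c) Two such nodes belong to $\{v\}\cup G^\sigma_v$ for some $v\in X$. We show that $\Gamma(Z_v)$ joins them by a path with no interior node in $Z$. This suffices, because $\Gamma(Z_v)$ is a subgraph of $\Gamma(X)$.

If one of the nodes is $v$, use (1). Otherwise, take their two paths from (1) and delete $v$ from both. By (2), the new starting points lie in $G_v$, so they are equal or adjacent in $\Gamma(Z_v)$. Joining the two pieces gives a walk that contains the required path. □

**Lemma 5.** *In the limit, the network $A$ returned on $Z$ is Markov equivalent to $G^\sigma$ for some causal order $\sigma$ of $Z$.*

*Proof.* First, we show that $A$ contains $p[Z]$. Let $u\ne v$ be neither a parent nor a descendant of $v$ in $A$. Adding $u\to v$ creates no cycle and cannot raise the score, so $u\perp\!\!\!\perp v\mid A_v$. Thus $A_v$ d-separates $v$ in $G$ from each such $u$, and hence from the set of all of them. The claim follows from (F2).

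Next, let $a_1,a_2,\dots$ be a topological order of $A$, and let $X_i=Z\cap\mathrm{An}(\{a_1,\dots,a_i\})$. Let $\sigma$ list $X_1$, then $X_2\setminus X_1$, and so on, each block in a topological order of $G$. This order is causal, and each $X_i$ is a prefix of it.

Fix $i$, and put $W=A_{a_i}$ and $J=\{a_1,\dots,a_{i-1}\}\setminus W$. We have $a_i\perp\!\!\!\perp J\mid W$. By (F1), $W$ separates $a_i$ from $J$ in $\Gamma(\{a_1,\dots,a_i\})=\Gamma(X_i)$. Then $W$ also separates them in the moral graph of $G^\sigma[X_i]$. Indeed, $W\subseteq X_i$, so by Lemma 4(c) a path avoiding $W$ in that graph would expand to a walk avoiding $W$ in $\Gamma(X_i)$.

The prefix $X_i$ contains all ancestors of $a_1,\dots,a_i$ in $G^\sigma$. Hence, by (F1), $W$ d-separates $a_i$ from $J$ in $G^\sigma$. By (F2), every d-separation of $A$ holds in $G^\sigma$.

Finally, take the sequence from $G^\sigma$ to $A$ given by (F3). Every DAG in it contains $p[Z]$, because $G^\sigma$ does. Thus each addition lowers the score, by local consistency, and each reversal preserves it. As $A$ has the highest score, there are no additions. □

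From now on we identify the result of a call with $G^\sigma$. This changes no neighbors, spouses or v-structures. Part (b) of the next lemma has a constraint-based analogue in Wang et al. (2014).

**Lemma 6.** *Let $t\in Z$, and let $A$ be the network returned on $Z$. In the limit, the following hold.*

*(a) A node $v\in Z\setminus\{t\}$ belongs to $M^A(t)$ if and only if $t\not\perp\!\!\!\perp v\mid Z\setminus\{t,v\}$.*

*(b) If $M^G(t)\subseteq Z$, then $H^A(t)=H^G(t)$ and $S^A(t)=S^G(t)$. Moreover, $A$ and $G$ have the same v-structures of the form $(t,u,v)$.*

*Proof.* (a) If $v\in M^A(t)$, apply Lemma 4(c) with $X=Z$. Otherwise $Z\setminus\{t,v\}$ separates $t$ from $v$ in the moral graph of $A$, and the independence follows from (F1) and Lemma 4(a).

(b) By Lemma 4(b), the node $t$ and each of its true children have the same parents in $G^\sigma$ as in $G$. It remains to show that $t$ has no further children in $G^\sigma$. Let $t\in G^\sigma_v$ and take the path from (1). The node next to $t$ on it lies in $M^G(t)\subseteq Z$, so it is $v$ itself. By (2), $t\in G_v$. □

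## 4 ANALYSIS OF SLL

### 4.1 FINDING PARENTS AND CHILDREN

We start by restricting the errors that step 1 can make. The first claim below is Lemma 3 of Niinimäki and Parviainen (2012).

**Lemma 7.** *In the limit, $H^G(t)\subseteq H(t)$. If $v\in H(t)\setminus H^G(t)$, then in $G$ the node $t$ has a spouse, $v$ has a parent, and $v$ is not an ancestor of $t$. In particular, $H^*(t)=H^G(t)$ whenever $t$ has no spouses or no parents.*

*Proof.* By Lemma 4(b), a true neighbor is never discarded. Hence the set $Z$ of the last call contains $H^G(t)$. If $t$ has no spouses, Lemma 6(b) gives $H(t)=H^G(t)$.

In any case $G^\sigma_t=G_t$, so a false neighbor $v$ satisfies $t\in G^\sigma_v$. As $\sigma$ is causal, $v$ is not an ancestor of $t$. By Lemma 4(b), $G_v\neq\emptyset$. For the last claim, note that a node without parents is therefore never a false member of any $H(v)$. □

Next, we show that Conjecture 5 fails for every criterion. Our example uses the fact, illustrated by Chickering and Meek (2002), that an unobserved common parent can force the score to choose between two spurious arcs. We arrange that either choice harms some target.

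**Theorem 8.** *Let $G$ have the arcs $x\to t\to u\leftarrow w\to v\leftarrow x$. There are processing orders for which, in the limit, Conjecture 5 fails at $t$ or at $x$. This holds for every distribution and criterion satisfying Assumptions 1 and 2.*

*Proof.* Use the order $w,x,u,v$ for the target $t$, and the order $w,t,v,u$ for the target $x$. In both runs $w$ is discarded, because it is marginally independent of the target. The next two nodes are true neighbors. Thus both runs end with the same call, on $Z=\{x,t,u,v\}$.

If $u$ precedes $v$ in $\sigma$, then $\Gamma(Z_v)$ contains the path $v-w-t$. Hence $v\in H(t)$, although $t\perp\!\!\!\perp v\mid x$. Otherwise $\Gamma(Z_u)$ contains the path $u-w-x$. Hence $u\in H(x)$, although $x\perp\!\!\!\perp u\mid t$. □

All our counterexamples have a cycle in the underlying undirected graph. For Conjectures 8 and 9 this cannot be avoided.

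**Theorem 9.** *If the undirected graph underlying $G$ has no cycle, then in the limit $H^*(t)=H^G(t)$ and $S^*(t)=S^G(t)$ for every $t$.*

*Proof.* Let $v\in H(t)\setminus H^G(t)$. As in the proof of Lemma 7, $t\in G^\sigma_v$ in the last call. So the unique path between $t$ and $v$ in $G$ is d-connecting given $Z_v\setminus\{t,v\}$. Such a path lies in $\mathrm{An}(Z_v)$, and therefore its arc at $v$ points into $v$. Its arc at $t$ does not point into $t$, because $G_t\subseteq Z_v\setminus\{t,v\}$ would then block it. If also $t\in H(v)$, the same argument would show that this arc does point into $t$. Hence all sets $H^*(t)$ are correct.

In step 3, each set $Z$ now induces a connected subgraph of $G$, so it contains the unique path between any two of its nodes. It follows that $G[Z]$ is a perfect map of $p[Z]$. Lemma 6(b), applied with $G[Z]$ in place of $G$, shows that exactly the true spouses in $Z$ are kept. Every true spouse is a candidate, so all sets $S(t)$, and hence all sets $S^*(t)$, are correct. □

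### 4.2 FINDING THE MARKOV BLANKET

Niinimäki and Parviainen, building on an example of Aliferis et al. (2010), observed that step 3 can discard a true spouse. Step 4 is meant to restore it. However, once a spouse has been discarded, one of its parents can take its place, and step 4 never removes anything.

For $d\ge1$, consider the DAG on $5d+1$ nodes with the arcs

$$t\to u_i,\quad t\to s_i,\quad w_i\to u_i,\quad w_i\to v_i,\quad u_i\to y_i\to v_i\to s_i\qquad(i=1,\dots,d). \tag{3}$$

The blanket of $t$ consists of all nodes other than $t$ and the $y_i$.

**Theorem 10.** *Let $G$ be the DAG (3), with any distribution and criterion satisfying Assumptions 1 and 2. In the limit, $y_i\in S^*(t)$ for every $i$ such that step 3 processes $v_i$ before $w_i$. Thus Conjectures 8 and 9 are false, already on six nodes. Under a uniformly random order, SLL fails with limiting probability at least $1-2^{-d}$.*

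*Proof.* By Lemma 7, $H^*(t)$ consists of the $u_i$ and $s_i$, and the candidates are all the $w_i$, $y_i$ and $v_i$. Suppose that $v_i$ is processed before $w_i$.

In the call that processes $v_i$ we have $w_i\notin Z$. As $u_i$ is an ancestor of $v_i$, the graph $\Gamma(Z_{v_i})$ contains the path $v_i-w_i-t$. By (1), $t$ is a parent of $v_i$. Hence $v_i$ is discarded, and it takes part in no other call.

Now consider any call with $y_i\in Z$. By Lemma 4(b), $G^\sigma_t=\emptyset$ and $G^\sigma_{y_i}=\{u_i\}$, so $t$ and $y_i$ are not adjacent. If $v_i\in Z$, then $v_i$ is their common child. If $v_i\notin Z$, the path $s_i-v_i-y_i$ shows that $s_i$ is their common child. Thus $y_i$ enters $S(t)$ and never leaves it.

Under a uniformly random order, the $d$ events that $v_i$ precedes $w_i$ are independent, and each has probability $1/2$. □

For $d=1$, Lemma 7 shows that all neighbor sets are correct, since $t$ and $w_1$ have no parents and the other nodes lie on one directed path. So correct neighbor sets do not imply $S(t)\subseteq S^G(t)$. The argument for this inclusion in Niinimäki and Parviainen (2012, Lemma 7) takes the common child in the learned network to be a true neighbor of the candidate. This fails for $s_1$ and $y_1$.

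One might hope to avoid the problem by a good processing order, for example by decreasing association with the target. With the standard criteria this is impossible. In the next network the target has two spouses, and each is discarded whenever the other is absent.

The nodes are $t$, $h$ and, for $i=1,2$, the nodes $x_i,y_i,w_i$ and a set $U_i$ of three nodes. The arcs are

$$t\to x_i\to y_i\to w_i\leftarrow h,\qquad t\to u\leftarrow w_i\quad(u\in U_i). \tag{4}$$

**Theorem 11.** *Let $G$ be the 14-node DAG (4), and let Assumption 3 hold. In the limit, for all processing orders, including those that depend on the data, $S(t)=\{y_1,y_2\}$, whereas $S^G(t)=\{w_1,w_2\}$. In particular, SLL does not return $M^G(t)$.*

*Proof.* The node $t$ has no parents, and none of its neighbors has a spouse. By Lemma 7, the neighbor sets of all these nodes are correct. Thus the candidates are $y_1,y_2,w_1,w_2$.

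We show by induction that after each call, $S(t)$ consists of the $y_i$ processed so far. By the induction hypothesis, the set $Z$ of the current call consists of $t$, $H^G(t)$, some of the $y_i$, and at most one of the $w_i$.

First, we prove that $w_i\in Z$ implies $t\in G^\sigma_{w_i}$. By symmetry, let $i=1$. Then $h,w_2\notin Z$. For $j=1,2$, put $z_j=y_j$ if $y_j\in Z$, and $z_j=x_j$ otherwise. Every node of $Z$ outside $\{w_1\}\cup U_2$ has all its true parents in $Z$. By Lemma 4(b), its parent set is the same for all causal orders.

Suppose that $t\notin G^\sigma_{w_1}$. Then $w_1$ precedes all of $U_2$, since otherwise $\Gamma(Z_{w_1})$ contains the path $w_1-h-w_2-t$. The node $w_1$ has the parent $z_1$. Each $u\in U_2$ has as parents $t$, $w_1$, $z_1$, $z_2$ and every earlier $u'\in U_2$. This follows from (1) and the paths

$$u-t,\qquad u-w_2-h-w_1,\qquad u-w_2-h-y_1,\qquad u-w_2-y_2,\qquad u-w_2-u',$$

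where a path ending in $y_j$ is extended to $x_j$ if $y_j\notin Z$. So the four nodes of $\{w_1\}\cup U_2$ have at least $\kappa(1)+\kappa(4)+\kappa(5)+\kappa(6)$ parameters.

Now take a causal order $\tau$ in which all of $U_2$ precedes $w_1$. It exists because $w_1$ has no descendant in $U_2$. For $u\in U_2$, the graph $\Gamma(Z_u)$ does not contain $w_1$, so $h$ is adjacent in it only to $w_2$ and $y_2$. By (1), the parents of $u$ in $G^\tau$ are exactly $t$, $z_2$ and the earlier members of $U_2$. The parents of $w_1$ are $t$, $z_1$, $z_2$ and the members of $U_2$. So the four nodes have $\kappa(2)+\kappa(3)+\kappa(4)+\kappa(6)$ parameters.

Since $\kappa$ is strictly increasing and convex, $\kappa(5)-\kappa(3)>\kappa(2)-\kappa(1)$. Thus $G^\tau$ has fewer parameters than $G^\sigma$. Both contain $p[Z]$, so by consistency $G^\tau$ has the higher score. This is a contradiction.

It follows that a node $w_i\in Z$ is a neighbor of $t$ and is discarded. A node $y_i\in Z$ is not adjacent to $t$, by Lemma 4(b). It shares with $t$ the child $w_i$ if $w_i\in Z$, and by (1) every child in $U_i$ otherwise. So $y_i$ is kept, which completes the induction. □

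The errors so far are false spouses. The other two possible kinds of error also occur. Consider the nodes $x$, $c$ and, for $i=1,2$, the nodes $t_i,w_i$ and a set $U_i$ of two nodes, with the arcs

$$x\to t_i\leftarrow w_i,\qquad t_i\to c,\qquad t_i\to u\leftarrow w_{3-i}\quad(u\in U_i). \tag{5}$$

Here $t_1$ and $t_2$ are spouses.

**Theorem 12.** *Let $G$ be the DAG (5), and let Assumption 3 hold. In the limit, some processing orders give $t_2\in H^*(t_1)$, and some give $t_2\notin H^*(t_1)\cup S^*(t_1)$.*

*Proof.* Let $Y_i=\{t_1,t_2\}\cup H^G(t_i)$. First, we show that $t_1$ and $t_2$ are adjacent in the network returned on $Y_1$. By symmetry, the same then holds for $Y_2$.

By Lemma 4(b), only the parent sets of $t_2$ and of the nodes in $U_1$ depend on the causal order. Suppose that $t_1\notin G^\sigma_{t_2}$. Then $t_2$ precedes all of $U_1$, since otherwise the path $t_2-w_2-t_1$ is available in (1). The node $t_2$ has the parent $x$. Each $u\in U_1$ has the parent $t_1$ and, through $w_2$, the parents $t_2$, $x$ and any earlier member of $U_1$. These three nodes thus have at least $\kappa(1)+\kappa(3)+\kappa(4)$ parameters.

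In a causal order with $U_1$ before $t_2$, the parents of $u\in U_1$ are $t_1$ and any earlier member of $U_1$. The parents of $t_2$ are $x$, $t_1$ and the members of $U_1$. This gives only $\kappa(1)+\kappa(2)+\kappa(4)$ parameters, which contradicts the optimality of $G^\sigma$.

For the first claim, run step 1 for each $t_i$ in the order $x,w_i,w_{3-i},U_{3-i},c,U_i,t_{3-i}$. The node $w_{3-i}$ and the members of $U_{3-i}$ are independent of $t_i$ given $\{x,w_i\}$, so they are discarded by Lemma 6(a). The last call is on $Y_i$. Hence $t_2\in H(t_1)$ and $t_1\in H(t_2)$.

For the second claim, move $t_{3-i}$ to the third place in this order. Then it is discarded for the same reason, and $H^*(t_i)=H^G(t_i)$. In step 3 for $t_i$, process $t_{3-i}$ first. It is a candidate because it is a neighbor of $c$. The call is on $Y_i$, so the candidate is discarded. Hence $t_2\notin S(t_1)$ and $t_1\notin S(t_2)$. □

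## 5 CORRECT LOCAL LEARNING

In this section, we turn to algorithms that have the conjectured guarantee. By the *local structure* of $t$ we mean its neighbor set, its spouse set and the v-structures of the form $(t,u,v)$. Only Assumptions 1 and 2 are used.

### 5.1 KEEPING THE WHOLE BLANKET

The counterexamples exploit the fact that a call can mistake a spouse for a neighbor. By Lemma 6(a), the union of the two sets is reliable. It is therefore enough to keep this union and to pass over the nodes twice, as in Algorithm 1. This two-pass scheme is essentially that of Gao and Ji (2017); see also Gao et al. (2017). We record that its correctness needs no conjecture.

**Algorithm 1** TWOPASSES
**Input:** Data on node set $N$, a target $t\in N$.
**Output:** The local structure of $t$.

```
1: M ← ∅
2: repeat twice
3:     for all v ∈ N \ {t} do
4:         A ← OPTIMALNETWORK({t, v} ∪ M)
5:         M ← M^A(t)
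6: return the local structure of t in A
```

**Lemma 13.** *In the limit, Algorithm 1 returns the local structure of $t$ in $G$, for all processing orders.*

*Proof.* A true neighbor is dependent on $t$ given every set. By Lemma 6(a), it enters $M$ in the first pass and never leaves. A true spouse is dependent on $t$ given every set that contains the children of $t$. So it belongs to $M$ from its turn in the second pass onwards. The set of the last call thus contains $M^G(t)$, and Lemma 6(b) applies. □

### 5.2 TIME AND SPACE REQUIREMENT

With dynamic programming, and counting a local score as one operation, a call on $k$ nodes takes $O(k^22^k)$ time and $O(k2^k)$ space. Neither SLL nor Algorithm 1 keeps $k$ small. For example, let $t$ have a single child $c$, and let every other node have $c$ as its only parent. No node is discarded before $c$ is processed. If $c$ comes last, there is a call on all $n$ nodes, although the blanket is $\{c\}$.

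Algorithm 2 avoids this. It tries the blanket sizes $j=0,1,2,\dots$ in turn. For each set $C$ of size $j$, it removes the candidates that $C$ separates from $t$, using calls in the way a constraint-based method uses tests. It abandons $C$ at the first candidate that it cannot remove. Thus every call disposes of either a set or a candidate. As in Algorithm 1, the first round secures the neighbors and the second the spouses.

**Algorithm 2** BOUNDEDLOCALLEARNING
**Input:** Data on node set $N$, a target $t\in N$.
**Output:** The local structure of $t$.

```
 1: for j = 0, 1, 2, ... do
 2:     K ← ∅
 3:     repeat twice
 4:         R ← N \ (K ∪ {t})
 5:         for all C with K ⊆ C ⊆ N \ {t} and |C| = j do
 6:             for all v ∈ R \ C do
 7:                 A ← OPTIMALNETWORK(C ∪ {t, v})
 8:                 if v ∈ M^A(t) then go on to the next C
 9:                 else R ← R \ {v}
10:         K ← K ∪ R
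11:     if |K| ≤ j then
12:         return the local structure of t in OPTIMALNETWORK(K ∪ {t})
```

**Theorem 14.** *Let $b=|M^G(t)|$. In the limit, Algorithm 2 returns the local structure of $t$ in $G$, for all processing orders. No call has more than $b+2$ nodes. For $b\ge1$, the algorithm makes $O(n^b)$ calls.*

*Proof.* By Lemma 6(a), line 9 removes a tested node $v$ exactly when $t\perp\!\!\!\perp v\mid C$.

Fix any $j$. The first round removes no true neighbor, so afterwards $H^G(t)\subseteq K$. In the second round, every $C$ contains the children of $t$, so no true spouse is removed. Thus $M^G(t)\subseteq K$ on line 11. In particular, the algorithm does not stop while $j<b$.

Let $j=b$. If a round starts with $K\subseteq M^G(t)$, then $C=M^G(t)$ is among the sets that it tries. This set separates $t$ from every node outside it, so all of $R\setminus C$ is removed. The round therefore ends with $K\subseteq M^G(t)$. Hence $K=M^G(t)$ on line 11. The algorithm stops, and its output is correct by Lemma 6(b).

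Each call on line 7 has $j+2\le b+2$ nodes, and it either finishes a set $C$ or removes a node from $R$. So the total number of calls is at most

$$1+2\sum_{j=0}^{b}\left(\binom{n-1}{j}+n-1\right),$$

which is $O(n^b)$ for $b\geq1$. □

With dynamic programming, the calls take $O(b^22^bn^b)$ time in total and $O(b2^b)$ space. For a bounded blanket this is polynomial, whatever the rest of the network looks like. The bounds given for SLL are $O(n^42^n)$ time and $O(n2^n)$ space.

### 5.3 THE OPTIMAL NUMBER OF CALLS

Next, we show that neither the size nor, for fixed $b$, the order of the number of calls in Theorem 14 can be reduced. We also determine how much larger calls help. A *$k$-local algorithm* is a possibly randomized algorithm that sees the data only through the equivalence classes returned by calls on at most $k$ nodes. It *succeeds* on a network if, in the limit, it finds $M^G(t)$ with probability at least $2/3$.

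**Theorem 15.** *Fix $b\ge1$, and let $n\ge b+2$ and $k\le n$. Consider the networks with $|M^G(t)|\le b$.*

*(a) If $k\le b+1$, no $k$-local algorithm succeeds on all of them.*

*(b) If $k\ge b+2$, a $k$-local algorithm that succeeds on all of them makes at least $\frac16(n/k)^b$ calls in the worst case.*

*(c) If $k\ge b+2$, a deterministic $k$-local algorithm finds the local structure of $t$ in the limit with $O((n/k)^b)$ calls. The constant depends only on $b$.*

*Proof.* First, we prove (a) and (b). For a set $P\subseteq N\setminus\{t\}$ of size $b$, take a complete DAG on $P$ and give every other node the parent set $P$. Then $M^G(t)=P$. There are $L=\binom{n-1}{b}\ge2$ such sets.

Suppose that $P\not\subseteq Z$. Then any two nodes of $Z$ are adjacent in $G$ or have a common parent outside $Z$. They are dependent given every subset of the other nodes of $Z$, so the call returns the class of complete DAGs. The same holds if $P\subseteq Z$ and $|Z|\le b+1$, since $G[Z]$ is then complete.

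For $k\le b+1$, the answers thus do not depend on $P$. For some $P$, the success probability is at most $1/L\le1/2$. This proves (a).

For (b), we modify the networks by also joining all nodes of $N\setminus(P\cup\{t\})$ to one another in some acyclic way. The blanket is still $P$, and now a call returns the complete class unless $P\cup\{t\}\subseteq Z$. Let the algorithm make at most $q$ calls. Fix its random choices, and follow the run in which every answer is complete. Each call of this run contains $P\cup\{t\}$ for at most $\binom{k-1}{b}$ sets $P$. For all remaining sets, the algorithm follows this very run and gives the same output. So it is correct for at most $q\binom{k-1}{b}+1$ sets.

Averaging over the random choices gives $q\binom{k-1}{b}+1\ge 2L/3$. Since $L\ge2$, we get

$$q\ \ge\ \frac16\binom{n-1}{b}\Big/\binom{k-1}{b}\ \ge\ \frac16\left(\frac nk\right)^b .$$

Next, we prove (c). If $k\le2b$, Algorithm 2 meets the bound. Otherwise, let $s=\lfloor(k-1)/b\rfloor-1\ge1$. Split $N\setminus\{t\}$ into $\lceil(n-1)/s\rceil$ blocks of at most $s$ nodes. As $k\le b(s+2)\le3bs$, there are at most $4bn/k$ blocks.

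Start with $M=\emptyset$. For each $b$-tuple of blocks, with union $W$, compute an optimal network $A$ on $\{t\}\cup M\cup W$. If $|M^A(t)|\le b$, replace $M$ by $M^A(t)$. There are at most $(4bn/k)^b$ calls, each on at most $1+b+bs\le k$ nodes.

For some tuple we have $M^G(t)\subseteq W$. By Lemma 6(b), this call sets $M=M^G(t)$, and every later call leaves $M$ unchanged. By the same lemma, the last network has the correct local structure. □

### 5.4 FROM LOCAL TO GLOBAL

Every adjacency and every v-structure of $G$ belongs to the local structure of some node. Running Algorithm 2 for all targets therefore yields, in the limit, the Markov equivalence class of $G$. The local results agree with one another, so no symmetry correction is needed. If all blankets have at most $b$ nodes, no call has more than $b+2$ nodes. By contrast, the global method SLL+C of Niinimäki and Parviainen (2012) takes its adjacencies from the sets $H^*(v)$, so by Theorem 12 it can return a false edge in the limit.

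## 6 DISCUSSION

We have shown that SLL lacks the guarantees conjectured for it, and that they can be obtained under the same assumptions from optimal networks on sets only two nodes larger than the blanket. For a fixed blanket size, the size and the order of the number of these subproblems are best possible.

Exact optimization is not essential for the correctness of our algorithms. The proof of Lemma 5 also applies to any DAG that contains $p[Z]$ and has no proper DAG submodel containing $p[Z]$. In the limit, greedy equivalence search returns such a DAG (Chickering and Meek, 2002, Theorem 4 and Proposition 1), so it can serve as the subroutine.

The results have some limitations. They are asymptotic, and we have not run experiments, so they say nothing against the good empirical performance reported for SLL. Theorem 15 concerns algorithms that see only the returned networks, and it does not cover those that use the numerical scores or condition on large sets. Finally, Theorem 10 covers all criteria, and Theorem 11 covers all orders for the standard criteria. We leave open whether a specially designed criterion, combined with an order that depends on the data, could make SLL correct.

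## References

C. F. Aliferis, A. Statnikov, I. Tsamardinos, S. Mani, and X. D. Koutsoukos. Local causal and Markov blanket induction for causal discovery and feature selection for classification part I: Algorithms and empirical evaluation. *Journal of Machine Learning Research*, 11:171–234, 2010.

D. M. Chickering. Optimal structure identification with greedy search. *Journal of Machine Learning Research*, 3:507–554, 2002.

D. M. Chickering and C. Meek. Finding optimal Bayesian networks. In *Uncertainty in Artificial Intelligence (UAI)*, 2002. arXiv:1301.0561.

T. Claassen and T. Heskes. A Bayesian approach to constraint based causal inference. In *Uncertainty in Artificial Intelligence (UAI)*, 2012. arXiv:1210.4866.

T. Gao, K. Fadnis, and M. Campbell. Local-to-global Bayesian network structure learning. In *International Conference on Machine Learning (ICML)*, 2017.

T. Gao and Q. Ji. Efficient score-based Markov blanket discovery. *International Journal of Approximate Reasoning*, 80:277–293, 2017.

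S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20:491–505, 1990.

D. Margaritis and S. Thrun. Bayesian network induction via local neighborhoods. In *Advances in Neural Information Processing Systems (NIPS)*, 1999.

C. Meek. Strong completeness and faithfulness in Bayesian networks. In *Uncertainty in Artificial Intelligence (UAI)*, 1995.

T. Niinimäki and P. Parviainen. Local structure discovery in Bayesian networks. In *Uncertainty in Artificial Intelligence (UAI)*, 2012. arXiv:1210.4888.

J. M. Peña, R. Nilsson, J. Björkegren, and J. Tegnér. Towards scalable and data efficient learning of Markov boundaries. *International Journal of Approximate Reasoning*, 45:211–232, 2007.

T. Silander and P. Myllymäki. A simple approach for finding the globally optimal Bayesian network structure. In *Uncertainty in Artificial Intelligence (UAI)*, 2006.

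P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. Second edition, 2000.

T. Verma and J. Pearl. Causal networks: Semantics and expressiveness. In *Uncertainty in Artificial Intelligence (UAI)*, 1988.

T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *Uncertainty in Artificial Intelligence (UAI)*, 1990.

C. Wang, Y. Zhou, Q. Zhao, and Z. Geng. Discovering and orienting the edges connected to a target variable in a DAG via a sequential local learning approach. *Computational Statistics & Data Analysis*, 77:252–266, 2014.
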